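# The Complexity of Online Learning for Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret minimization lets a robot avoid obstacles without a model of its uncertainty, but the distance to the nearest obstacle is not a concave reward. We determine when low regret can be reached efficiently. For every stable linear plant, a single $H_\infty$-type number $\nu$ decides the question. If $\nu<1$, an efficient controller has regret $O(\log^2T)$ among arbitrary obstacles. If $\nu>1$, then under a hardness assumption for noisy parity, every polynomial-time controller has regret $T^{1-o(1)}$, even with two obstacles. Noise removes this barrier. With Gaussian localization error of any fixed size, we obtain regret $\tilde O(\sqrt T)$ in polynomial time, with no optimization oracle. This result allows arbitrary bounded state rewards, including the collision count, and contracting nonlinear dynamics. The noise level at which the barrier disappears is $\exp(-(\log T)^{1/2+o(1)})$.

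## 1 Introduction

A robot that follows a planned path must correct for disturbances and for obstacles that the plan did not anticipate. Stochastic models of these effects can be wrong, and worst-case models can be too cautious. Snyder et al. [1] proposed a third approach: reward the robot for its distance to the nearest obstacle, and compete with the best linear feedback policy in hindsight. They give a Follow-the-Perturbed-Leader (FPL) controller with regret $\tilde O(\sqrt T)$.

Their controller maximizes a nonconcave function at every step. They argue that hidden convexity makes this efficient. With two or more obstacles that argument has a gap, as Sec. 5 shows. This leaves open whether any efficient controller attains the guarantee. Hardness of one optimization subproblem would not settle the matter, because a controller may use another subroutine or abandon linear feedback altogether.

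**Statement of Contributions.** We answer this question for every stable linear plant.

1. We identify an exact threshold. If the index $\nu$ of Def. 1 is at most 1, the problem is efficiently solvable for obstacles of any number and shape (Thm. 1). If $\nu>1$, it is cryptographically hard for all controllers, and we give nearly matching bounds on the tradeoff between time and regret (Thm. 2).
2. We show that a small amount of noise restores polynomial time and regret $\tilde O(\sqrt T)$, for arbitrary bounded state rewards and for nonlinear plants (Thm. 4).
3. We determine how much noise is needed (Cor. 5).

## 2 Related Work

**Online control with convex costs.** Agarwal et al. [2] obtain regret $\tilde O(\sqrt T)$ under adversarial disturbances. Simchowitz [3] obtains polylogarithmic regret for strongly convex costs, and Jiang et al. [4] add convex safety constraints. Thm. 1 combines the update and movement analysis of [3] with a storage function [5, 6]. Using a storage function to convexify a stage cost is a known device in economic model predictive control [7].

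**Nonconvex online learning.** FPL has low regret for nonconvex losses when an offline oracle is available [8, 9]. Ghai et al. [10] extend it to losses with memory and implement the oracle for quadratics, which covers a single point obstacle. Block et al. [11] use noise to handle discontinuous losses in control, but still assume an oracle. Gradient methods for contracting systems give only local guarantees without convexity [12]. To our knowledge, Thm. 4 is the first oracle-free, polynomial-time $\tilde O(\sqrt T)$ guarantee against disturbance-action policies for general nonconvex state costs. Polynomial approximation under Gaussian smoothing has been used in supervised learning [13]. Our optimizer adapts the deformation method of [14] to weighted degrees, whose use in polynomial system solving is studied in [15].

**Computational lower bounds.** Maximin dispersion over a ball is NP-hard [16]. So is offline optimization of state feedback for time-varying systems [17], whose authors note that this does not rule out efficient low regret. Our lower bound applies to arbitrary controllers. Encoding a hard problem in a periodic function of a linear form is familiar from learning theory [18, 19]. The new step is to realize such a function with two obstacles, through the dynamics of any plant with $\nu>1$.

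## 3 Problem Formulation and Preliminaries

### 3.1 Dynamics and Safety Objective

As in [1], the state $x_t\in\mathbb R^d$ is the deviation from a nominal path, and a stabilizing feedback has been absorbed into $A$:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0. \tag{1}$$
The spectral radius of $A$ is less than 1, and $\|w_t\|_\infty\le1$. At step $t$ the controller chooses $u_t\in\mathbb R^{d_u}$ with $\|u_t\|\le U$; we call such controls *admissible*. It then observes $x_{t+1}$, and hence $w_t$. It also observes a nonempty compact obstacle set $O_t$ in the ball of radius $P$. It receives $r_t(x_{t+1},u_t)$, where
$$r_t(x,u)=\operatorname{dist}(x,O_t)^2-\|x\|_Q^2-\|u\|_R^2,\qquad Q\succeq0,\quad R\succ0. \tag{2}$$
This is the reward in Alg. 1 of [1]. We call $(A,B,Q,R)$ the *plant* and take its entries to be rational.

### 3.2 Regret Framework

Fix $\kappa>0$ and $\rho\in(0,1)$, and set $w_t=0$ for $t\le0$. The comparator class $\Pi$ consists of the disturbance-action policies
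$$u_t^M=M^{[0]}+\sum_{i\ge1}M^{[i]}w_{t-i},\qquad\text{all entries of }M^{[i]}\text{ in }[-\kappa\rho^i,\kappa\rho^i].$$
Every stabilizing linear dynamic controller has this form for some $\kappa$ and $\rho$. We assume $U\ge U_0:=\kappa d\sqrt{d_u}/(1-\rho)$, so these policies are admissible.

Let $J$ denote total reward over $T$ steps. The *regret* of a controller $\mathcal A$ is the worst case of
$$\sup_{M\in\Pi}\mathbb E J(M)-\mathbb E J(\mathcal A)$$
over disturbances and obstacles fixed in advance. The controller may be randomized and need not belong to $\Pi$.

Let $H=\lceil\log T/(1-\rho)\rceil$. The policies with no lags beyond $H$ form a box $\Theta\subset\mathbb R^n$, where $n=O(\log T)$. Truncating a policy to $\Theta$ changes each control by $O(1/T)$. We write $x_t^\theta,u_t^\theta$ for the trajectory of the fixed policy $\theta\in\Theta$.

Unless stated otherwise, constants may depend on the plant and on $\kappa,\rho,U,P$. The notation $\tilde O$ hides powers of $\log T$. Inputs have $O(\log T)$ bits, and arithmetic uses polynomially many bits. We omit rounding errors that change total reward by $O(1)$.

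### 3.3 The Swerve Index

Write $x_t=y_t+z_t$, where $y_1=z_1=0$ and
$$y_{t+1}=Ay_t+w_t,\qquad z_{t+1}=Az_t+Bu_t.$$
The controller affects only $z$. Define
$$q_\lambda(z,u)=z^\top(\lambda I-Q)z-u^\top Ru.$$
Expanding the squared distance gives
$$r_t(y_{t+1}+z,u)=q_1(z,u)+\phi_t(z), \tag{3}$$
where $\phi_t$ is a minimum of affine functions and is therefore concave.

**Definition 1 (Swerve Index).** Let $G(\zeta)=(\zeta I-A)^{-1}B$. The swerve index of the plant is
$$\nu=\max_{|\zeta|=1}\ \lambda_{\max}\!\left(R^{-1/2}G(\zeta)^*(I-Q)G(\zeta)R^{-1/2}\right).$$

When $Q\preceq I$, this is the squared $H_\infty$ norm of $(I-Q)^{1/2}GR^{-1/2}$.

### 3.4 Hardness Assumption

In *learning parity with noise* (LPN), a secret $s$ is uniform in $\{0,1\}^N$. An example is a uniform $g\in\{0,1\}^N$ with label $\chi=(-1)^{\langle s,g\rangle}$, flipped independently with probability $1/8$. The task is to distinguish such examples from examples with independent uniform labels, with advantage $1/10$ [20].

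**Assumption 1.** *Weak LPN:* no randomized circuits of polynomial size solve this task. *Strong LPN:* for every $c>0$ and all large $N$, no randomized circuit of size $2^{N^{1-c}}$ solves it.

The best known algorithms take time $2^{O(N/\log N)}$ [21].

## 4 Methodology, Algorithms, and Regret Bounds

### 4.1 Intuition

By Eqn. 3, only $q_1$ can make the problem nonconcave. When $\nu\le1$, the convex part of $q_1$ is outweighed along every trajectory. Adding a telescoping term then makes every stage reward concave.

When $\nu>1$, randomly placed pairs of obstacles can cancel the excess curvature exactly. One short maneuver then costs nothing at any amplitude, and no maneuver earns anything. A slight bias in the placement adds a reward that is periodic in the amplitude. A linear policy can compute a secret parity in the digits of that amplitude, so competing with it requires predicting the parity.

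Noise erases those digits by making the expected reward analytic. The gain at lag $i$ has size $\rho^i$, so it matters only up to degree about $(\log T)/i$. The product of these degrees is polynomial in $T$, and it bounds the number of critical points that must be examined.

### 4.2 The Threshold

**Theorem 1 (Below the Threshold).** *Suppose $\nu\le1$. There is a deterministic controller with regret $O(\log^2T)$ if $\nu<1$ and $O(\sqrt{T\log T})$ if $\nu=1$. Each step takes one nearest-obstacle query and $\operatorname{poly}(\log T)$ arithmetic operations. For a fixed plant, these bounds are polynomial in $\kappa$, $P$ and $1/(1-\rho)$.*

**Theorem 2 (Above the Threshold).** *Suppose $\nu>1$. There is a constant $C$, depending only on the plant, such that the following hold whenever $P\ge C(1+U)$. The lower bounds hold even if every $O_t$ consists of two points.*

*(a) Every controller has regret $\Omega(\sqrt T)$.*

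*(b) Assume weak LPN, and take $\kappa=1$, $U=U_0$ and $P=C(1+U)$. For no $c>0$ is there a controller with running time $\operatorname{poly}(T,\frac1{1-\rho})$ and regret $\operatorname{poly}(\frac1{1-\rho})\,T^{1-c}$ for all $\rho$ and $T$.*

*(c) Assume strong LPN and fix $c>0$. For large $T$, every controller with total running time $S\ge T$ has regret at least*
$$T\exp\!\big(-(\log S)^{1/2+c}\big).$$

*(d) Conversely, for $\varepsilon\in[1/T,1]$, regret $O(\varepsilon T)+\tilde O(\sqrt T)$ is attainable in time $T^{O(1)}e^{O(\log^2(1/\varepsilon))}$.*

Under strong LPN, the best regret in polynomial time is therefore $T\exp(-(\log T)^{1/2+o(1)})$. Likewise, time $T^{(\log T)^{1+o(1)}}$ is the cost of any regret rate between $\tilde O(\sqrt T)$ and $T^{0.99}$.

The comparator class in [1] is a norm ball with $O(\log T)$ lags. For polynomial $S$ and $c<1$, the policy used to prove (c) has $o(\log T)$ lags and vanishing norm, so it lies in that class too. The proofs of (a) and (c) also allow $U$ to grow as fast as $T^{1/5}$.

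Hardness can persist when the map is static and known.

**Proposition 3 (Known Map).** *Take a plant with $\nu>1$. Append one state coordinate driven only by the disturbance, by padding $A$, $B$ and $Q$ with zeros. If $U$ is below a constant depending on the plant, then Thm. 2(a) and (c) hold with every $O_t$ equal to one fixed, known set of $2^d$ points.*

### 4.3 Algorithm and Regret Bound under Noise

We now allow more general dynamics and rewards.

**Definition 2 (Contracting Plant).** The dynamics $x_{t+1}=F(x_t,u_t)+w_t$ are *contracting* if the following hold, with $\mathcal U$ the ball of admissible controls.

- A compact convex set $\mathcal X\ni0$ is invariant under all admissible controls and disturbances.
- The map $F$ is real analytic near $\mathcal X\times\mathcal U$. Its Taylor coefficients are computable in time polynomial in their order and in the number of bits.
- For some Euclidean norm, $\|\partial_xF\|<1$ throughout $\mathcal X\times\mathcal U$.

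Eqn. 1 is a special case: take a Lyapunov norm and a large ball. We replace the reward by
$$r_t(x,u)=h_t(x+\sigma\xi_t)-\|x\|_Q^2-\|u\|_R^2. \tag{4}$$
The $\xi_t$ are independent standard Gaussian vectors, which model localization error. The $h_t$ are arbitrary measurable functions, fixed in advance, with $|h_t(x)|=O(1+\|x\|^2)$. After step $t$ the controller can evaluate $x\mapsto h_t(x+\sigma\xi_t)$. It does not observe $\xi_t$.

Here $Q$ and $R$ may be zero. The choice $h_t=\operatorname{dist}(\cdot,O_t)^2$ gives the noisy form of Eqn. 2, and $h_t=-\mathbf 1_{O_t}$ counts collisions.

> **Algorithm 1: Perturbed Leader with Polynomial Surrogates**
>
> **Input:** A cube containing $\mathcal X$, a degree $k=O(\sigma^{-1}\log T)$, and a scale $\Lambda=\tilde O(\sigma^{-2}\sqrt T)$.
>
> **Initialize:** Draw $v$ uniformly from $[0,\Lambda]^n$.
>
> **For** $t=1,\dots,T$:
> 1. Use Lemma 11 to find $\theta_t\in\Theta$ maximizing $\langle v,\theta\rangle+\sum_{\tau<t}\ell_\tau(\theta)$ to within $1/T$.
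> 2. Play $u_t=u_t^{\theta_t}$ and recover $w_t$.
> 3. Evaluate $h_t(\cdot+\sigma\xi_t)$ on the degree-$k$ Chebyshev grid of the cube. Clip the values at magnitude $O(\log T)$, and let $p_t$ be their polynomial interpolant.
> 4. Set $\ell_t(\theta)=p_t(x_{t+1}^\theta)-\|x_{t+1}^\theta\|_Q^2-\|u_t^\theta\|_R^2$.

**Theorem 4 (Efficient Control under Noise).** *For a contracting plant, rewards as in Eqn. 4, and $\sigma\in[1/T,1]$, Alg. 1 has regret $\tilde O(\sigma^{-2}\sqrt T)$. Its total running time is*
$$T^{O(1)}\,e^{O(\log^2(1/\sigma))}.$$

**Corollary 5 (Noise Threshold).** *Consider the setting of Thm. 2 with localization error $\sigma\le1$. If $\sigma\ge\exp(-\sqrt{\log T})$, regret $T^{1/2+o(1)}$ is attainable in polynomial time. If $\sigma\le\exp(-(\log T)^{1/2+c})$ for some $c>0$, then under strong LPN every polynomial-time controller has regret $T^{1-o(1)}$.*

All proofs are in the appendices.

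## 5 Examples

**A head-on obstacle.** Let $w_t=0$ and $O_t=\{0\}$, so that an obstacle stays on the nominal path. Driving straight through it earns zero. A detour that leaves the path and returns earns $\sum_tq_1(z_{t+1},u_t)$. By Eqn. 5 and the proof of Lemma 6, some detour earns a positive amount exactly when $\nu>1$. The hard plants are thus precisely those whose reward prefers swerving to this collision. For a scalar plant with $Q\le1$,
$$\nu=\frac{(1-Q)B^2}{R(1-|A|)^2}.$$

**A single gate.** Let $A=0$, $B=1$, $Q=0$ and $R=1/2$. Consider one decision $z\in[-1,1]$, with obstacles at $\pm1$. The reward $(1-|z|)^2-z^2/2$ is largest at $z=0$.

The subroutine in [1, Alg. 2] returns a best response to a weighted average of the two squared distances. Every such objective is strictly convex here, even after a linear perturbation. The subroutine therefore returns $z=\pm1$, which lies on an obstacle. The underlying game is not concave for the maximizing player, so its best responses need not solve the max-min problem. This example concerns the subroutine and not FPL with an exact maximizer.

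## 6 Conclusion and Limitations

Without noise, a frequency-domain inequality separates the plants that admit efficient low-regret obstacle avoidance from those that do not. With a little noise, all of them admit it, even when the reward is the collision count.

The computational lower bounds are conditional on LPN. The exponent of $T$ in Thm. 4 grows with the dimensions and with $1/(1-\rho)$, and we do not propose Alg. 1 for onboard use. That theorem relies on the geometric decay in $\Pi$, and it compares expected rewards in environments that do not react to the robot. Finally, a regret bound implies few collisions only when some comparator has few collisions.

## Appendix A: Regret Proof below the Threshold

### A.1 Making the Stage Reward Concave

We use the discrete-time Kalman–Yakubovich–Popov lemma [6]. Suppose $(A,B)$ is controllable and $A$ has no eigenvalue on the unit circle. Let $\mathcal Q(z,u)$ be a real quadratic form whose Hermitian extension satisfies $\mathcal Q(G(\zeta)u,u)\le0$ for all $|\zeta|=1$ and all complex $u$. The lemma gives a quadratic form $V$ with
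$$\mathcal Q(z,u)+V(Az+Bu)-V(z)\le0.$$
If the hypothesis is strict for $u\ne0$, the last form can be made negative definite.

Every $z_t$ lies in the reachable subspace, on which $(A,B)$ is controllable. Apply the lemma there to $\mathcal Q(z,u)=q_1(Az+Bu,u)$. Since $AG(\zeta)+B=\zeta G(\zeta)$, the hypothesis is exactly $\nu\le1$. We obtain
$$q_1(Az+Bu,u)+V(Az+Bu)-V(z)\le-\tfrac\alpha2\|(z,u)\|^2, \tag{5}$$
with $\alpha>0$ if $\nu<1$ and $\alpha=0$ if $\nu=1$.

By Eqn. 3, the modified reward
$$\tilde r_t(z,u)=r_t(y_{t+1}+Az+Bu,u)+V(Az+Bu)-V(z)$$
is $\alpha$-strongly concave. It is $O(1)$-Lipschitz on the relevant bounded set. Along any admissible trajectory, $\sum_t\tilde r_t(z_t,u_t)$ differs from the total reward by $V(z_{T+1})=O(1)$. It therefore suffices to bound regret for $\tilde r_t$ against $\Theta$.

### A.2 The Controller

Write $u_t^\theta=\Phi_t\theta$ and $(z_t^\theta,u_t^\theta)=\Psi_t\theta$. These matrices are known and have bounded entries, and $\Phi_t$ is a block of rows of $\Psi_t$. Let $g_t$ be a supergradient of $\theta\mapsto\tilde r_t(\Psi_t\theta)$ at $\theta_t$, obtained from one nearest-obstacle query. For a parameter $\beta>0$, set
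$$\Sigma_t=\beta I+\alpha\sum_{\tau\le t}\Psi_\tau^\top\Psi_\tau.$$
The controller plays $u_t=\Phi_t\theta_t$. It then takes $\theta_{t+1}$ to be the projection of $\theta_t+\Sigma_t^{-1}g_t$ onto $\Theta$ in the $\Sigma_t$-norm.

### A.3 Completing the Bound

Let $a_t=\|\Psi_t\Sigma_t^{-1/2}\|_F$. Then $\|\theta_{t+1}-\theta_t\|_{\Sigma_t}\le\|g_t\|_{\Sigma_t^{-1}}=O(a_t)$. For $\theta\in\Theta$, strong concavity and the projection inequality give
$$\tilde r_t(\Psi_t\theta)-\tilde r_t(\Psi_t\theta_t)\le\tfrac12\|\theta_t-\theta\|_{\Sigma_{t-1}}^2-\tfrac12\|\theta_{t+1}-\theta\|_{\Sigma_t}^2+O(a_t^2).$$
The box $\Theta$ has Euclidean diameter $O(1)$, so these terms sum to $O(\beta+\sum_ta_t^2)$.

It remains to compare the realized state with $z_t^{\theta_t}$. For $\tau\le s$ we have $\Sigma_s\succeq\Sigma_\tau$, so $\|\Phi_\tau(\theta_{s+1}-\theta_s)\|=O(a_\tau a_s)$. Hence
$$\sum_t\|z_t-z_t^{\theta_t}\|\le O(1)\sum_t\sum_{j=1}^{t-1}\|A^{j-1}B\|\sum_{s=t-j}^{t-1}a_{t-j}a_s=O\Big(\sum_ta_t^2\Big).$$
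The last step uses $2a_\tau a_s\le a_\tau^2+a_s^2$ and $\sum_jj\|A^{j-1}B\|<\infty$. The regret is thus $O(1+\beta+\sum_ta_t^2)$.

If $\alpha>0$, take $\beta=1$. Then
$$\alpha\sum_ta_t^2=\sum_t\operatorname{tr}\big(\Sigma_t^{-1}(\Sigma_t-\Sigma_{t-1})\big)\le\log\det\Sigma_T=O(n\log T).$$
If $\alpha=0$, then $\sum_ta_t^2=O(nT/\beta)$, and we take $\beta=\sqrt{nT}$. All diameters and Lipschitz constants used are polynomial in $\kappa$, $P$ and $1/(1-\rho)$. This proves Thm. 1. ∎

## Appendix B: Hardness above the Threshold

### B.1 Outline of Proof

1. Find a short maneuver, the *pulse*, that breaks even under $q_\lambda$ for some $\lambda<1$.
2. Use random pairs of obstacles to produce the reward $q_\lambda$ plus a periodic term.
3. Encode an LPN example in the amplitude of the comparator's pulse.
4. Turn a low-regret controller into a distinguisher.

In this appendix, constants depend only on the plant until Sec. B.5.

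### B.2 The Pulse

A *loop* of length $m$ is a control sequence $u_1,\dots,u_m$ that takes $z_1=0$ to $z_{m+1}=0$.

**Lemma 6.** *If $\nu>1$, there are $m$, $\lambda\in(0,1)$ and a loop $(\bar u_j,\bar z_j)$ with a nonzero state such that $\sum_{j=1}^mq_\lambda(\bar z_{j+1},\bar u_j)=0$. Moreover, for every initial state and all controls,*
$$\sum_{j=1}^mq_\lambda(z_{j+1},u_j)\le O(1)\,\|(z_1,u_1,\dots,u_m)\|\,\big(\|z_1\|+\|z_{m+1}\|\big).$$

*Proof.* Choose $|\zeta|=1$ and a complex vector $u$ with $c:=q_1(G(\zeta)u,u)>0$, using the Hermitian extension of $q_1$. The inputs $\zeta^tu$ give
$$z_t=\zeta^tG(\zeta)u-A^{t-1}\zeta G(\zeta)u.$$
So $m'$ such steps earn $cm'+O(1)$ under $q_1$. The final state is bounded and reachable, so $d$ further bounded inputs return it to zero. For large $m'$, this is a complex loop of length $m=m'+d$ with positive reward. That reward is the sum of the rewards of its real and imaginary parts, so some real loop has positive reward.

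Let $1/\lambda$ be the maximum, over nonzero real loops of length $m$, of
$$\frac{\sum_j\|z_{j+1}\|^2}{\sum_j\big(\|z_{j+1}\|_Q^2+\|u_j\|_R^2\big)}.$$
The maximum is attained because $R\succ0$, and it exceeds 1. Take a maximizer as the pulse. The form $\sum_jq_\lambda$ is then nonpositive on loops and zero on the pulse.

Loops form the kernel of the linear map $(z_1,u_1,\dots,u_m)\mapsto(z_1,z_{m+1})$. Every vector is therefore within $O(\|z_1\|+\|z_{m+1}\|)$ of its orthogonal projection onto the loops. Expanding the quadratic form around that projection gives the inequality. ∎

Scale the pulse so that coordinate $i_0$ of $\bar z_{j_0+1}$ equals 1, for some $i_0$ and some $1\le j_0<m$. Let block $k\ge0$ consist of steps $km+1,\dots,km+m$.

Admissible controls keep $\|z_t\|\le Z$, where $Z=O(U)$. By Lemma 6, there is $K=O(U)$ such that, for every $k\ge1$,
$$\sum_{t\le km}q_\lambda(z_{t+1},u_t)\le K\sum_{j=1}^{k}\|z_{jm+1}\|. \tag{6}$$

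### B.3 Three Random Gates

**Lemma 7.** *Fix the disturbances, a step $t$ and $\delta\in(0,1]$. Let $\eta=2(1-\lambda)\delta^2/\pi^2$. There are distributions on two-point sets $O_t$, within radius $O(1+U)$, for which $\mathbb E\,r_t(y_{t+1}+z,u)$ has the following forms when $\|z\|\le Z$, up to terms independent of $(z,u)$:*

- *plain gate: $q_\lambda(z,u)$;*
- *gate with label $\chi\in\{\pm1\}$: $q_\lambda(z,u)+\eta\chi\cos(\pi z_{i_0}/\delta)$;*
- *closing gate: $q_\lambda(z,u)-\varpi(z)$, where $\varpi(0)=0$ and $\varpi(z)\ge K\|z\|$.*

*Proof.* Here subscripts on $z$ and $h$ denote coordinates. Write $y=y_{t+1}$ and $h=Qy/\lambda$; both have norm $O(1)$. Let $L_0$ be the least positive multiple of $\delta$ that is at least $Z$. Set $L=L_0+\|h\|$ and $b=(1-\lambda)dL$.

*Plain gate.* Draw a uniform coordinate $i$ and a uniform $\tau\in[-L,L]$. Place the obstacles at $y-h+(\tau\pm b)e_i$. Then
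$$\operatorname{dist}(y+z,O_t)^2=\|z+h-\tau e_i\|^2-2b\,|z_i+h_i-\tau|+b^2.$$
For $|a|\le L$ we have $\mathbb E|a-\tau|=(a^2+L^2)/(2L)$. The expected squared distance is therefore $\lambda\|z+h\|^2$ plus a constant. Its linear term, $2z^\top Qy$, cancels the linear term of $-\|y+z\|_Q^2$.

*Labeled gate.* Proceed in the same way. When $i=i_0$, multiply the density of $\tau$ by $1+\chi\cos(\pi(\tau-h_i)/\delta)$ on the interval $|\tau-h_i|\le L_0$. The cosine integrates to zero there, so the result is still a density. The expected reward changes by $\chi\psi(z_{i_0})$, where
$$\psi(a)=\frac1{2dL}\int_{-L_0}^{L_0}\big[(a-\tau)^2-2b|a-\tau|\big]\cos(\pi\tau/\delta)\,d\tau.$$
The function $\psi$ is even, and $\psi''(a)=-2(1-\lambda)\cos(\pi a/\delta)$ for $|a|<L_0$. So on $[-L_0,L_0]$ it equals $\eta\cos(\pi a/\delta)$ plus a constant.

*Closing gate.* Place the obstacles at $y\pm b'e_i$, with $i$ uniform. This gives
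$$\varpi(z)=(2b'/d)\|z\|_1-(1-\lambda)\|z\|^2+2z^\top Qy.$$
A suitable $b'=O(1+U)$ makes $\varpi(z)\ge K\|z\|$ for $\|z\|\le Z$. ∎

### B.4 Encoding a Parity

Let $N=n_1n_2$. Arrange the secret and each example as arrays $s_{jl}$ and $g_{jl}$, with $0\le j<n_1$ and $0\le l<n_2$. Let $\beta$ be a power of two in $[8N,16N]$. Let $\mu\le1$ be the largest power of two with $2\mu\max_j\|\bar u_j\|_\infty\le\kappa\rho^{n_1m}$. Set
$$\delta=\tfrac\mu2\,\beta^{1-n_2},\qquad\mu_j=\mu\sum_ls_{jl}\beta^{-l}.$$

**Disturbances.** Put $w_{km}=a_ke_1$ for $k\ge1$, and let all other disturbances vanish. The $r$th example $g$ determines
$$a_{rn_1-j}=\tfrac12\sum_lg_{jl}\,\beta^{\,l+1-n_2}\in[0,1],\qquad 0\le j<n_1.$$
We use examples $r=1,\dots,D$, where $D$ is the largest $r$ for which block $rn_1$ ends by time $T$. Thus $D\ge T/(n_1m)-3$. All remaining $a_k$ are zero.

**Obstacles.** The last step of each complete block has a closing gate. Step $j_0$ of block $rn_1$ has a gate with the $r$th label $\chi_r$. All other steps have plain gates. Given the examples and labels, the gates are drawn independently.

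**Comparator.** Set $M^{[jm+i]}=\mu_j\bar u_ie_1^\top$ for $0\le j<n_1$ and $1\le i\le m$, and set all other gains to zero. Since $\mu_j\le2\mu$, this policy lies in $\Pi$. In block $k$ it plays the pulse with amplitude $\sum_j\mu_ja_{k-j}$. Its amplitude $\alpha_r$ in block $rn_1$ satisfies
$$\alpha_r/\delta=\sum_{j,l,l'}s_{jl}\,g_{jl'}\,\beta^{\,l'-l}.$$
The terms with $l'>l$ are even integers. The terms with $l'=l$ sum to $\langle s,g\rangle$. The remaining terms sum to a number between 0 and $N/(\beta-1)\le1/7$. For LPN labels it follows that
$$\mathbb E\big[\chi_r\cos(\pi\alpha_r/\delta)\big]\ge\tfrac34\cos(\pi/7)>\tfrac23. \tag{7}$$

### B.5 Completing the Bounds

Let $\hat z_r$ be coordinate $i_0$ of the controller's $z$-state just after the $r$th labeled step. It is determined before that gate is revealed.

Each control is chosen before its gate is revealed, so Lemma 7 applies to both the controller and the comparator. Over complete blocks, the terms $q_\lambda$ and $-\varpi$ sum to at most zero for the controller, by Eqn. 6. For the comparator they sum to exactly zero. The last incomplete block contributes $O(U^2)$. Hence
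$$\mathbb E\big[J(M)-J(\mathcal A)\big]\ge\eta\sum_{r=1}^D\mathbb E\Big[\chi_r\big(\cos(\pi\alpha_r/\delta)-\cos(\pi\hat z_r/\delta)\big)\Big]-O(U^2). \tag{8}$$
The environment does not depend on the controller's actions, so the right side is a lower bound on regret.

**Part (a).** Take $n_1=n_2=1$, every example equal to 1, and independent uniform labels. The controller's terms in Eqn. 8 have mean zero. The two possible secrets give $\cos(\pi\alpha_r/\delta)=1$ and $-1$. Choose the secret after the labels and before the gates. The regret is then at least $\eta\,\mathbb E|\sum_r\chi_r|-O(U^2)=\Omega(\sqrt T)$.

**The distinguisher.** Given $D$ labeled examples, build the environment, which does not require the secret. Run the controller. Choose $r$ uniformly and accept with probability $\frac12\big(1+\chi_r\cos(\pi\hat z_r/\delta)\big)$.

Under uniform labels, the acceptance probability is $1/2$. Under LPN labels it is $(1+\bar c)/2$, where $\bar c$ is the average of $\mathbb E[\chi_r\cos(\pi\hat z_r/\delta)]$ over $r$. For $\delta\ge1/T$, the distinguisher has size polynomial in $S$ and $N$, where $S\ge T$ bounds the controller's running time. If LPN is hard at that size, then $\bar c\le1/3$. Eqns. 7 and 8 then give
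$$\text{regret}\ \ge\ \eta D/3-O(U^2). \tag{9}$$

**Part (b).** Take $n_1=N$, $n_2=1$ and $\rho=1-1/N$. Then $\delta$ and $\eta$ are bounded below by constants, and $U=O(N)$. For $T$ polynomial in $N$, Eqn. 9 gives regret $\Omega(T/N)-O(N^2)$. When $T$ is a sufficiently large power of $N$, this exceeds the supposed bound $\operatorname{poly}(N)\,T^{1-c}$.

**Part (c).** Take $n_1=n_2=\lceil(\log S)^{(1+c)/2}\rceil$. Then $\log S\le N^{1/(1+c)}$, so strong LPN applies. Also $\log(1/\eta)=O(n_1\log n_1)$.

We claim that the regret is $\Omega(\eta T/n_1)$. If $\delta<1/T$, this follows from (a). Otherwise it follows from Eqn. 9, with (a) absorbing the additive terms. Finally, $\log(n_1/\eta)=o\big((\log S)^{1/2+c}\big)$, which proves (c). ∎

### B.6 Proof of Proposition 3

Send the values $a_k$ through the new coordinate, and let the comparator read only that coordinate. Its contribution to the reward does not depend on the controls.

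Set $L=1/(1+\|A\|_\infty)$ and $b=(1-\lambda)L$, and fix the map $O=\{\pm b\}^d\times\{0\}$. In the original coordinates, we can make $y_{t+1}=-\tau$ for any $\tau\in[-L,L]^d$, because $\|y_{t+1}-Ay_t\|_\infty\le1$. These coordinates contribute
$$\sum_i\big[(z_i-\tau_i)^2-2b|z_i-\tau_i|+b^2\big]$$
to the squared distance.

Take $U$ small enough that $Z\le L/2$, and reduce $\mu$ by a constant factor so that $\delta\le L/2$. Then $L_0\le L$. Replace the three gates as follows.

- For a plain gate, draw the coordinates of $\tau$ independently and uniformly.
- For a labeled gate, also tilt the density of $\tau_{i_0}$ as in Lemma 7, with $h=0$.
- For a closing gate, take $\tau=0$.

In each case $\mathbb E\tau=0$, so the cross term from $Q$ has mean zero. The calculation in Lemma 7 gives the same expected rewards, with the same $\eta$. Now $\varpi(z)=2b\|z\|_1-(1-\lambda)\|z\|^2$, which is at least $K\|z\|$ when $U$ is small. The control $u_t$ is chosen before $\tau$ is revealed, so Sec. B.5 applies unchanged. ∎

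## Appendix C: Regret and Running Time under Noise

### C.1 Outline of Proof

1. Bound the regret of FPL with memory for Lipschitz rewards.
2. Replace the noisy rewards by nearly unbiased polynomials.
3. Maximize a polynomial of low weighted degree.
4. Reduce the FPL objective to such polynomials.

We use two estimates throughout. First, $\|u_t^\theta-u_t^{\theta'}\|\le\|\theta-\theta'\|_1$. Second, for some $\gamma<1$, two control sequences produce states with
$$\|x_{t+1}-x'_{t+1}\|\le O(1)\sum_{j\ge0}\gamma^j\|u_{t-j}-u'_{t-j}\|. \tag{10}$$
This holds if both sequences are admissible. It also holds if one is admissible and the other is complex and within a small constant of it. Indeed, by compactness $F$ extends to a convex complex neighborhood of $\mathcal X\times\mathcal U$ on which $\|\partial_xF\|\le\gamma$ and $\partial_uF$ is bounded. Induction on $t$ gives Eqn. 10 and keeps the second trajectory in that neighborhood.

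### C.2 Follow-the-Perturbed-Leader with Memory

The next lemma is a version of results in [9, 10]. We include a short proof.

**Lemma 8.** *Let the stage rewards $\hat r_t$ be fixed in advance and $G_0$-Lipschitz on $\mathcal X\times\mathcal U$, with $G_0\ge1$. Let $\ell_t(\theta)=\hat r_t(x_{t+1}^\theta,u_t^\theta)$. Run steps 1 and 2 of Alg. 1 over a compact set $\Theta'\subseteq\Theta$. For a suitable $\Lambda=O(nG_0\sqrt T)$, the regret against $\Theta'$ is $O(G_0n^2\sqrt T)$.*

*Proof.* By Eqn. 10, each $\ell_t$ is $G_1$-Lipschitz in $\|\cdot\|_\infty$, for some $G_1=O(nG_0)$ with $G_1\ge1$. Take $\Lambda=G_1\sqrt T$. Fix $t$ and define
$$Y(v)=\max_{\theta\in\Theta'}\Big[\langle v,\theta\rangle+\sum_{\tau<t}\ell_\tau(\theta)\Big],\qquad\Delta=\|\theta_{t+1}-\theta_t\|_\infty.$$
In this maximization, $\theta_t$ has value at least $Y(v)-1/T$. The point $\theta_{t+1}$ has value at least $Y(v)-G_1\Delta-2/T$.

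Take a coordinate $a$ that attains $\Delta$. Test one of these two points at $v+2G_1e_a$ and the other at $v-2G_1e_a$. This gives
$$G_1\Delta-3/T\le Y(v+2G_1e_a)+Y(v-2G_1e_a)-2Y(v).$$
The function $Y$ is convex and $\kappa$-Lipschitz in each coordinate. So for every $a$, this second difference is nonnegative, and its integral over $v_a\in\mathbb R$ is at most $8\kappa G_1^2$. Summing over $a$ yields
$$\mathbb E\Delta\le8\kappa nG_1/\Lambda+3/T=O(n/\sqrt T).$$

By induction on $T$,
$$\langle v,\theta_1\rangle+\sum_{t\le T}\ell_t(\theta_{t+1})\ge\max_{\theta\in\Theta'}\Big[\langle v,\theta\rangle+\sum_{t\le T}\ell_t(\theta)\Big]-2.$$
The regret measured by $\ell_t(\theta_t)$ is therefore $O(n\Lambda+G_1n\sqrt T)$. Finally, Eqn. 10 gives $\mathbb E\|x_{t+1}-x_{t+1}^{\theta_t}\|=O(n^2/\sqrt T)$. This adds $O(G_0n^2\sqrt T)$ to the regret. ∎

*Proof of Thm. 2(d).* The reward in Eqn. 2 is $O(1)$-Lipschitz. Take $\Theta'=\Theta\cap(\varepsilon/n)\mathbb Z^n$. Rounding a policy toward zero onto this grid changes each reward by $O(\varepsilon)$. Only $O(\log(n/\varepsilon))$ coordinates can be nonzero, so $|\Theta'|=e^{O(\log^2(n/\varepsilon))}$. Apply Lemma 8, maximizing by enumeration. ∎

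### C.3 Polynomial Surrogates

Let the cube in Alg. 1 be $[-Z,Z]^d$, with $Z\ge1$.

**Lemma 9.** *For a suitable $k=O(\sigma^{-1}\log T)$, every $x$ in the cube satisfies*
$$\big|\mathbb E\,p_t(x)-\mathbb E\,h_t(x+\sigma\xi_t)\big|=O(1/T).$$
*For every realization, $p_t$ is $\tilde O(\sigma^{-2})$-Lipschitz on the cube, and $|p_t|=\tilde O(1)$ within complex distance $k^{-2}$ of the cube.*

*Proof.* By Gaussian tail bounds, clipping at a suitable level $K_0=O(\log T)$ changes the expectation by at most $1/T$ on the cube. Let $f(x)$ be the expected clipped value. It is the Gaussian convolution of a bounded function. So $f$ is entire, and $|f(x+\mathrm iy)|\le K_0e^{\|y\|^2/(2\sigma^2)}$. By linearity, $\mathbb E\,p_t$ is the interpolant of $f$.

We use two facts about degree-$k$ Chebyshev interpolation on $[-1,1]$ [22, Thms. 8.2 and 15.2]:

- Its operator norm is at most $1+\log(k+1)$.
- If a function is analytic and bounded by $K_1$ in the Bernstein ellipse of parameter $\varrho$, its error is at most $4K_1\varrho^{-k}/(\varrho-1)$.

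Take $\varrho=1+\sigma/Z$, so that the ellipse scaled by $Z$ has imaginary part at most $\sigma$. Interpolating one coordinate at a time gives error $\tilde O(\sigma^{-1})(1+\sigma/Z)^{-k}$. This is at most $1/T$ for the stated $k$.

The operator norm bound gives $|p_t|\le K_2=\tilde O(1)$ on the cube. Markov's inequality for polynomials then gives $|\partial^\alpha p_t|\le K_2k^{2|\alpha|}$ there. This proves the Lipschitz bound. Taylor's formula gives $|p_t(x+y)|\le K_2e^{k^2\|y\|_1}$ for complex $y$, which proves the last claim. ∎

### C.4 Polynomials of Low Weighted Degree

Given positive integer weights $\omega_1,\dots,\omega_n$, the *weighted degree* of a monomial $X^\alpha$ is $\omega\cdot\alpha$.

We use the following standard result [23; 24, Ch. 12]. Suppose a rational polynomial system has finitely many complex solutions. Suppose we are given the multiplication table of its quotient algebra, including the images of the variables. Then all real solutions can be approximated to $b$ bits in time polynomial in $b$ and in the size of the table. The method computes a rational univariate representation and isolates its real roots.

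**Lemma 10.** *Let $p\in\mathbb Q[X_1,\dots,X_n]$ have weighted degree at most $W$, where every $\omega_a\le W$. Let $\Gamma=\prod_a(W/\omega_a)$. An $\varepsilon$-maximizer of $p$ on $[-1,1]^n$ can be found in time polynomial in $2^n$, $\Gamma$, $W$, $\log(1/\varepsilon)$ and the size of $p$.*

*Proof.* Let $D_a=\lfloor W/\omega_a\rfloor\ge1$, and define
$$\tilde p=p-\frac{\varepsilon}{4n}\sum_aX_a^{D_a+1}.$$
On the cube, $|\tilde p-p|\le\varepsilon/4$. A maximizer of $\tilde p$ lies in the relative interior of one of the $3^n$ faces, and it is a critical point of $\tilde p$ on that face.

Fix a face and substitute the fixed coordinates into $p$. The critical equations for the free coordinates are
$$X_a^{D_a}=\frac{4n}{\varepsilon(D_a+1)}\,\partial_ap. \tag{11}$$
The right side has weighted degree at most $W-\omega_a<\omega_aD_a$. So in a monomial order that refines weighted degree, the leading monomials are the $X_a^{D_a}$. They are pairwise coprime, so the equations form a Gröbner basis. The quotient algebra has a basis consisting of the monomials with every $\alpha_a<D_a$. Its dimension is at most $\Gamma$.

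Every product needed for the multiplication table has weighted degree at most $2nW$. We compute the normal forms of all monomials up to that degree, in increasing order. A monomial outside the basis is rewritten once by Eqn. 11. This strictly lowers its weighted degree, so earlier results finish the reduction.

To count these monomials, attach a unit cube to each exponent vector. These cubes lie in the simplex $\{\alpha\ge0:\omega\cdot\alpha\le3nW\}$. The count is therefore at most
$$\frac{(3nW)^n}{n!\prod_a\omega_a}\le(3e)^n\,\Gamma.$$
Chains of rewrites have length at most $2nW$. After we put Eqn. 11 over a common denominator, it follows that all coefficients have polynomial bit length.

Now approximate the real solutions on every face, clip them to the cube, and return the point with the largest value of $\tilde p$. The Lipschitz constant of $\tilde p$ has polynomial bit length, so polynomially many bits keep the additional loss below $\varepsilon/2$. ∎

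### C.5 Solving the FPL Sub-Problem

**Lemma 11.** *Step 1 of Alg. 1 can be carried out in time $T^{O(1)}e^{O(\log^2(1/\sigma))}$.*

*Proof.* Let $\mathcal F$ be the objective. By Eqn. 10 and Lemma 9, there is a radius $r=\Omega(1/(nk^2))$ such that $\mathcal F$ is holomorphic and bounded by $T^{O(1)}$ on the complex polydisc of radius $r$ about every point of $\Theta$.

*Cells.* Let $i(a)$ be the lag of coordinate $a$. Let $i_*$ be the least positive integer with $\kappa\rho^{i_*}\le r$, so $i_*=O(\log(1/r))$. Define the weights
$$\omega_a=\max\{1,\ i(a)-i_*\}.$$
Split the range of each coordinate with $i(a)\le i_*$ into $O(1/r)$ intervals of half-width at most $r\rho$. This divides $\Theta$ into $e^{O(\log^2(1/r))}$ cells. In each cell, every coordinate $a$ has half-width at most $r\rho^{\omega_a}$.

*Truncation.* Rescale a cell to $[-1,1]^n$ and expand $\mathcal F$ about its center. By Cauchy's estimate, the coefficient of $X^\alpha$ has magnitude at most $T^{O(1)}\rho^{\omega\cdot\alpha}$. Also,
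$$\sum_{\omega\cdot\alpha>W}\rho^{\omega\cdot\alpha}\le\rho^{W/2}\,(1-\sqrt\rho)^{-n}.$$
Since $n=O(\log T)$, we can choose $W=O(\log T)$, with $W\ge H$, so that truncation at weighted degree $W$ has error at most $1/(8T)$.

We compute the truncated series by running the dynamics on power series, discarding terms of weighted degree above $W$. There are at most $(3e)^n\Gamma$ terms, as in Lemma 10. Working with a number of bits polynomial in $T$ and in this count keeps the total error below $1/(4T)$.

*Size.* There are $O(i_*)$ coordinates with $i(a)\le i_*$. Among the others, each weight $1,2,\dots$ occurs at most $dd_u$ times. For every $j$ we have $W^j/j!\le e^W$. Hence
$$\Gamma\le W^{O(i_*)}\,e^{dd_uW}=T^{O(1)}e^{O(\log^2(1/r))}.$$

Apply Lemma 10 with $\varepsilon=1/(2T)$ in every cell, and return the candidate with the largest truncated value. It maximizes $\mathcal F$ to within $1/T$. The time bound follows because $2^n=T^{O(1)}$ and $\log^2(1/r)=O(\log^2(1/\sigma)+\log T)$. ∎

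### C.6 Completing the Bounds

*Proof of Thm. 4.* The controller's state $x_{t+1}$ is independent of $\xi_t$, and the state of a fixed comparator is deterministic. By Lemma 9, replacing $h_t(\cdot+\sigma\xi_t)$ by $p_t$ changes each expected total reward by $O(1)$.

The polynomials $p_t$ do not depend on the controller's actions or on $v$. Condition on the noise and apply Lemma 8 with $\Theta'=\Theta$ and $G_0=\tilde O(\sigma^{-2})$. Truncating a comparator from $\Pi$ to $\Theta$ costs a further $O(G_0)$. The regret is therefore $\tilde O(\sigma^{-2}\sqrt T)$. Interpolation takes time $k^{O(1)}$ per step, and Lemma 11 bounds the remaining work. ∎

*Proof of Cor. 5.* The first claim follows from Thm. 4. For the second, take a controller for the noisy problem and run it on the noiseless problem, simulating the noise. The noise changes each reward by $O(\sigma)$ in expectation, so the regret changes by $O(\sigma T)$. By Thm. 2(c), applied with a parameter smaller than $c/2$, the noisy regret of a polynomial-time controller is at least
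$$T\exp\!\big(-(\log T)^{(1+c)/2}\big)-O(\sigma T)=T^{1-o(1)}.\qquad∎$$
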